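# The Order of the Leaves in the Hierarchical Discrete Pursuit Automaton: Finite-Time ε-Optimality With a Minimax-Sharp Error Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hierarchical discrete pursuit automaton (HDPA) places $R=2^K$ actions at the leaves of a binary tree. Its known ε-optimality theorem gives no rate and ignores the order of the leaves. We prove a finite-time theorem that accounts for this order. Consider a stationary Environment with binary responses and a unique best action. Let $g_j$ be the gap of a suboptimal action $j$, let $k(j)$ be the depth at which its path leaves the optimal path, and put $H=\max_j 2^{K-k(j)}(k(j)+3)^2/g_j^2$. With step size $\Delta$, the HDPA selects only the best action once $(K+2)/(2\Delta)$ Rewards have occurred, except with probability at most $4R\exp(-1/(64\Delta H))$. A more general version covers ties and a tolerance. For reward probabilities in $[1/4,3/4]$, the exponent is sharp up to a universal constant, in the worst case over Environments with prescribed lower bounds on the gaps at each depth. Exchanging two leaves can change the exponent by a factor of order $R/\log^2R$. Finally, a suitably tuned HDPA that keeps its leaves sorted by their estimates finds a unique best action with probability $1-\delta$ after $O(H_2\log^3R\,\log(R/\delta))$ Rewards, where $H_2$ is the standard best-arm identification complexity.**

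***Index Terms*—Error exponent, finite-time analysis, hierarchical discrete pursuit, learning automata (LA), ordering of actions.**

## I. Introduction

A learning automaton repeatedly selects an action and receives a Reward or a Penalty from a random Environment [2]. It is ε-optimal if a small enough step size makes it settle on the best action with probability as close to one as desired. When the actions are numerous, the practical question is how small the step must be, since a smaller step means a longer run.

Omslandseter, Jiao, Zhang, Yazidi, and Oommen [1] designed the HDPA for this situation. Their main result [1, Theorem 4] states that the probability of converging to the optimal path tends to one as $\Delta\to0$. The same statement is known for pursuit without a hierarchy, so it does not tell us what the tree contributes.

### A. Goal of This Article

We replace this limit statement by an explicit bound in which the tree is visible. Suppose that a competitor with gap $g$ first shares a subtree with the best action at depth $k$. We show that it requires $1/\Delta$ to be only of order $2^{K-k}(k+3)^2/g^2$, times a logarithmic confidence factor. Thus the size of that subtree takes the place of the total number of actions. We also show that this dependence cannot be improved at any depth, and that a good order of the leaves can be learned during the run.

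### B. Organization of This Article

Section II reviews earlier work, and Section III specifies the machine. Section IV proves the main result, Theorem 4. Section V gives the converse and the consequences for ordering, and Section VI concludes.

## II. Earlier Guarantees on Speed and Accuracy

### A. Pursuit Without a Hierarchy

Pursuit is due to Thathachar and Sastry [3], and its discretization to Oommen and Lanctôt [4]. Rajaraman and Sastry [5] gave a finite-time analysis. Martin and Tilak [6] identified a gap in the early convergence proofs. Zhang *et al.* then revisited both the ε-optimality [7] and the finite-time behavior [8] of the discretized scheme. In these machines the order of the actions plays no role.

### B. Hierarchies and Ordering

Hierarchical LA go back to [9], and a hierarchical discretized pursuit scheme appears in [10]. The HDPA is the discrete counterpart of the machine in [11]. Apart from [1], the closest work is by Omslandseter, Jiao, and Oommen [12]. They observed that the placement of the actions affects the HDPA's speed, and proposed to choose it from reward estimates. That idea is theirs. To our knowledge, no error bound in terms of the placement has been proved. The recent results of Armstrong [13] on hierarchies do not cover pursuit updates.

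### C. Best-Arm Identification

Write the ordered gaps as $0=g_{(1)}<g_{(2)}\le\dots\le g_{(R)}$. Audibert, Bubeck, and Munos [14] introduced
$$H_2=\max_{i\ge2}\ i/g_{(i)}^2 .$$
Their Theorem 4 concerns Bernoulli means in $[p,1-p]$. For any algorithm using $n$ samples, some permutation of the means forces an error probability of at least
$$\exp\Big(-\frac{(5+o(1))\,n}{p(1-p)H_2}\Big). \tag{1}$$
Successive Rejects [14] and Sequential Halving [15] attain the exponent $n/H_2$ up to a factor $O(\log R)$. This factor is unavoidable when the complexity is unknown [16]. We use these results as a yardstick and claim no new rate for unrestricted bandit algorithms.

### D. Contributions and Roadmap

1. We bound the error probability of the HDPA for every stationary Environment, order, and step size. For a unique optimum we also bound the convergence time (Theorem 4).
2. We prove an asymptotic converse (Theorem 5). For reward probabilities in $[1/4,3/4]$, it matches Theorem 4 in the minimax sense for every profile of gaps (Corollary 1).
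3. We compare random, sorted, and unimodal orders (Corollary 2), and analyze a self-sorting HDPA (Theorem 6).

The difficulty is that an action's probability is a product of $K$ factors, and wrong estimates can depress each of them. Losing a constant per level would cost a power of $R$. Lemma 2 shows that the total loss is no worse than the loss at a single level.

## III. Description of the HDPA

### A. Structure of the Machine

The $R=2^K$ actions, $K\ge1$, occupy the leaves of a full binary tree. Action $a$ is rewarded with probability $d_a$, independently of the past. Each internal node is a two-action LA, whose two outgoing edges initially have probability $1/2$. Fix $\Delta\in(0,1)$ and put
$$N=1/(2\Delta),$$
which need not be an integer.

Let $V_a(t)$ and $U_a(t)$ count the selections and the Rewards of $a$ before iteration $t$. As in [1], the estimate is $\hat d_a=(1+U_a)/(2+V_a)$. Iteration $t=0,1,\dots$ has three steps.

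1. Select an action. Action $a$ has probability $\pi_a(t)$, the product of the edge probabilities on its path.
2. Observe the response and update the estimate. An action with the largest estimate is the *leader*. Ties are broken by any rule based on the observed history and independent randomization.
3. On a Reward, replace each edge probability $p$ on the leader's path by $\min(p+\Delta,1)$, and give its sibling edge the complement. We call this a *pursuit* of the leader. All other probabilities stay unchanged.

We analyze the infinite run, in which no LA is frozen. Our results also cover the machine that halts and outputs $a$ as soon as $\pi_a\ge T$, provided that
$$1-\frac1{2K+4}<T\le1. \tag{2}$$
The value $T=0.992$ used in [1] satisfies (2) for $K\le60$.

Step 3 is the rule described in [1, Section III-B]. The drift computation in [1, Section IV-C] instead updates an LA when the *selected* path passes through it. We use no step of that proof.

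### B. Notation

Fix an optimal action $a^*$, and put $g_a=d_{a^*}-d_a$ and $d_{\min}=\min_a d_a$.

- $S_k$ is the set of $R/2^k$ leaves below the depth-$k$ node of the path to $a^*$, and $B_k=S_k\setminus S_{k+1}$.
- $p_k(t)$ is the probability of the edge from $S_k$ to $S_{k+1}$, and $Q_k=\prod_{i<k}p_i$.
- $n_k(t)$ and $b_k(t)$ count the pursuits in $S_k$ and in $B_k$ before iteration $t$. Thus $n_0$ counts all Rewards.
- $X_a(t)=\sum_{s<t}\pi_a(s)$ is the *exposure* of $a$.

We also put
$$w_k=\frac{2^k}{R(k+3)^2},\qquad N_k=\Big\lfloor \frac{k+2}{k+3}\,N\Big\rfloor .$$
The weights increase with $k$, from $w_0=1/(9R)$ to $w_{K-1}=1/(2(K+2)^2)$.

Given $\varepsilon\ge0$, call $a$ *good* if $g_a\le\varepsilon$, and *bad* otherwise. To avoid triviality, assume that a bad action exists. Let $m$ be the largest index such that $S_m$ contains all good actions. For bad $j$, let $k(j)$ be the largest $k\le m$ with $j\in S_k$. Then $k(j)\le K-1$. Define
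$$H_\varepsilon=\max_{j\text{ bad}}\frac1{w_{k(j)}g_j^2},\qquad
\delta_N=4\sum_{j\text{ bad}}e^{-Nw_{k(j)}g_j^2/32}\le 4Re^{-N/(32H_\varepsilon)}. \tag{3}$$
When the optimum is unique and $\varepsilon=0$, we have $m=K$, and we write $H$ for $H_\varepsilon$.

## IV. Proof of Finite-Time ε-Optimality

The proof has four steps. We bound exposures from below, convert exposure into accuracy, exclude the bad actions level by level, and deduce convergence.

### A. Moderation Property

The statements in this subsection hold on every sample path.

**Lemma 1.** Suppose that a subtree with leaf set $S$ has received $n\le N$ pursuits. For each $a\in S$, the product of the edge probabilities from its root to $a$ is at least $(1-n/N)/|S|$.

*Proof:* Let $Nu_0\ge\dots\ge Nu_h$ be the pursuit counts of the nested subtrees from $S$ down to $\{a\}$. Here $|S|=2^h$ and $u_0=n/N\le1$. No update inside $S$ has been truncated, so the $i$th edge has probability $(1+2u_{i+1}-u_i)/2$. For $0\le y\le x\le1$,
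$$(1+2y-x)(1-y)-(1-x)=y(1+x-2y)\ge0 .$$
Downward induction on $i$ therefore gives $\prod_{l=i}^{h-1}(1+2u_{l+1}-u_l)\ge1-u_i$. Take $i=0$. ∎

Call level $i$ *closed* on a sample path if no action of $B_i$ is pursued at any iteration $t$ with $n_i(t)\ge N_i$. In that case $b_i\le N_i$. Moreover, all decreases of $p_i$ occur among its first $N_i$ updates, before any truncation. Hence, at all times,
$$p_i=\min\Big\{1,\ \frac12+\frac{n_{i+1}-b_i}{2N}\Big\}\ge\frac1{2(i+3)}. \tag{4}$$

**Lemma 2.** Suppose that levels $0,\dots,k-1$ are closed, and put $v=\min\{1,n_k(t)/N\}$. Then
$$Q_k(t)\ge\frac v{1+v}\Big(\frac{1+v}2\Big)^k .$$

*Proof:* We may assume $k\ge1$ and $v>0$. Put $\tau_i=b_i(t)/N\in[0,1]$. Since $n_{i+1}=n_k+\sum_{i<l<k}b_l$, equation (4) gives
$$Q_k(t)\ge F(\tau):=\prod_{i<k}\min\Big\{1,\ \frac12\Big(1+v-\tau_i+\sum_{i<l<k}\tau_l\Big)\Big\}.$$
Every factor is positive and concave on $[0,1]^k$. Thus $\ln F$ is concave, and attains its minimum at a vertex.

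At a vertex, the factor with index $i$ is at least $(1+v)/2$ if $\tau_i=0$, or if $\tau_l=1$ for some $l>i$. At most one factor remains, namely that of the largest $i$ with $\tau_i=1$, and it equals $v/2$. So $F\ge(v/2)((1+v)/2)^{k-1}$. ∎

**Theorem 1.** Let $N\ge4(k+3)$, and suppose that levels $0,\dots,k-1$ are closed.

(a) If $n_k(t)\ge N(k+1)/(k+3)$, then $Q_k(t)\ge1/6$.

(b) If $n_k(t)\ge N_k$, then $X_a(t)\ge Nw_k/12$ for every $a\in S_k$.

*Proof:* The bound of Lemma 2 increases with $v$. At $v=(k+1)/(k+3)$ it equals
$$\frac12\cdot\frac{(k+1)(k+3)^2}{(k+2)^3}\cdot\Big(\frac{k+2}{k+3}\Big)^{k+2}\ge\frac1{2e}>\frac16,$$
which proves (a).

For (b), consider the integers $n$ with $N(k+1)/(k+3)\le n<N_k$. There are at least $N/(k+3)-2\ge N/(2(k+3))$ of them. For each one, some iteration $s<t$ has $n_k(s)=n$. By (a) and Lemma 1,
$$\pi_a(s)\ge\frac16\cdot\frac1{k+3}\cdot\frac{2^k}R .$$
Summing over these iterations proves (b). ∎

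### B. Marginality Property

The next bound is a standard exponential supermartingale argument. It uses Hoeffding's lemma [17], which gives $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$. It also uses Ville's inequality [18]: a nonnegative supermartingale started at $1$ ever reaches $c$ with probability at most $1/c$.

**Theorem 2.** Consider any selection rule, with $\pi_a(t)$ the conditional probability of selecting $a$. For $x>0$ and $0<\eta\le1/2$,
$$\Pr\{\exists t:\ X_a(t)\ge x,\ \hat d_a(t)\ge d_a+\eta\}\le2e^{-3x\eta^2/2}.$$
The same bound holds for $\hat d_a(t)\le d_a-\eta$.

*Proof:* Put $\kappa=1-e^{-2\eta^2}\ge2\eta^2(1-\eta^2)\ge3\eta^2/2$, and
$$M_t=\exp\big\{4\eta\,[U_a(t)-(d_a+\eta)V_a(t)]+\kappa X_a(t)\big\}.$$
By Hoeffding's lemma, the conditional mean of $M_{t+1}/M_t$ is at most $e^{\kappa\pi_a(t)}(1-\kappa\pi_a(t))\le1$.

If $\hat d_a\ge d_a+\eta$, then $U_a-(d_a+\eta)V_a\ge2\eta-1$. Also $4\eta(2\eta-1)\ge-1/2$. On the event in question, $M_t$ therefore reaches $e^{\kappa x-1/2}$. Ville's inequality and $\sqrt e<2$ give the bound. Exchanging Rewards and Penalties gives the other tail. ∎

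### C. Closure Property

**Theorem 3.** Let $N\ge4(K+3)$. There is an event $G$ with $\Pr(G)\ge1-\delta_N$ on which no bad action $j$ is the leader at an iteration $t$ with $n_{k(j)}(t)\ge N_{k(j)}$. In particular, levels $0,\dots,m-1$ are closed on $G$.

*Proof:* Put $x_j=Nw_{k(j)}/12$. Let $G$ be the event that, for all bad $j$ and all $t$,
$$X_j(t)\ge x_j\ \Rightarrow\ \hat d_j(t)<d_j+g_j/2,$$
$$X_{a^*}(t)\ge x_j\ \Rightarrow\ \hat d_{a^*}(t)>d_{a^*}-g_j/2 .$$
Theorem 2 with $\eta=g_j/2$ gives $\Pr(G^c)\le\delta_N$.

Fix a sample path in $G$, and use induction on $k=k(j)$. For $i<m$, the set $B_i$ consists exactly of the bad actions with index $i$. The induction hypothesis thus implies that levels $0,\dots,k-1$ are closed.

Both $j$ and $a^*$ lie in $S_k$. Once $n_k\ge N_k$, Theorem 1(b) shows that both have exposure at least $x_j$. From then on $\hat d_j<d_j+g_j/2<\hat d_{a^*}$, so $j$ is not the leader. ∎

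### D. ε-Optimality of the HDPA

**Theorem 4 (main result).** Consider any stationary Environment with binary responses, any order of the leaves, any $\Delta$, and any $\varepsilon\ge0$ for which a bad action exists. With probability at least $1-\delta_N$, where $\delta_N$ is given by (3), all of the following hold.

(a) No bad action ever has probability above $1-1/(2K+4)$. In particular, the halting machine (2) never outputs one.

(b) Once $(m+1)N$ Rewards have occurred, every leader is good.

(c) From some time on, every bad action has probability zero.

(d) If $a^*$ is the only good action, then $\pi_{a^*}(t)=1$ whenever $n_0(t)\ge(K+2)N$.

In case (d), let $\mu$ be the smallest of the averages of $d_a$ over $S_0,\dots,S_K$, and put
$$\rho=\max\Big\{d_{\min},\ \frac{\mu}{12(K+2)}\Big\},\qquad t_0=\Big\lceil\frac{2(K+2)N}\rho\Big\rceil .$$
Then
$$\Pr\{\pi_{a^*}(t)=1\text{ for all }t\ge t_0\}\ge1-\delta_N-e^{-(K+2)N/4}. \tag{5}$$

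*Proof:* We may assume $\delta_N<1$. Then $N>32/w_{K-1}\ge4(K+3)$, so Theorem 3 applies. We work on its event $G$.

(a) A bad action $j$ is pursued at most $N_{k(j)}$ times, and only these pursuits raise its last edge. That edge has probability at most $1/2+\Delta N_{k(j)}\le1-1/(2K+4)$.

(b) We have $n_0=n_m+\sum_{i<m}b_i$ and $b_i\le N$. If $n_0\ge(m+1)N$, then $n_k\ge n_m\ge N$ for all $k\le m$. Theorem 3 now excludes every bad leader.

(c) Some good action has positive probability initially and after every pursuit. This is clear if the pursued action is good. If it is a bad action $j$, then afterward $n_{k(j)}\le N_{k(j)}<N$, so Lemma 1 and (4) give $\pi_{a^*}>0$.

Good actions have positive reward probabilities, because a bad action exists. The selection probabilities are constant between Rewards. Hence, almost surely on $G$, there are infinitely many pursuits.

On the path to a bad action, take the highest node whose subtree is pursued only finitely often. Its parent is updated infinitely often, and eventually always toward the other child. The edge into this node therefore reaches zero and stays there.

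(d) Here $m=K$. If $n_0\ge(K+2)N$, then $n_{i+1}\ge n_K\ge2N$ for every $i<K$. By (4), every $p_i$ equals one.

To prove (5), we show that $r(t)=\sum_a\pi_a(t)d_a$ is at least $\rho$ on $G$. Clearly $r(t)\ge d_{\min}$. Let $k$ be the smallest index below $K$ with $n_k(t)<N_k$, or let $k=K$ if there is none.

If $k=0$, Lemma 1 gives $r(t)\ge\mu/3$. If $k\ge1$, then $n_{k-1}\ge N_{k-1}\ge Nk/(k+2)$, so $Q_{k-1}\ge1/6$ by Theorem 1(a). For $k=K$, equation (4) then gives $r(t)\ge d_{a^*}/(12(K+2))$. For $1\le k<K$, put $v=n_k(t)/N\le1-1/(k+3)$. By (4) and Lemma 1,
$$r(t)\ge\frac16\cdot\frac12\Big(v+\frac1{k+3}\Big)(1-v)\,\mu\ge\frac\mu{12(k+3)} .$$
The last step holds because the quadratic is concave and equals $1/(k+3)$ at both ends of the range. Thus $r(t)\ge\rho$ in all cases.

Finally, $2^{-n_0(t)}\exp(\frac12\sum_{s<t}r(s))$ is a supermartingale, since $1-r/2\le e^{-r/2}$. On $G\cap\{n_0(t_0)<(K+2)N\}$, its value at $t_0$ is at least $e^{(1-\ln2)(K+2)N}\ge e^{(K+2)N/4}$. Markov's inequality and (d) give (5). ∎

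For a unique optimum, letting $\Delta\to0$ recovers the conclusion of [1, Theorem 4]. Quantitatively, $\delta_N\le\delta$ as soon as
$$\Delta\le\frac1{64H_\varepsilon\ln(4R/\delta)} .$$
For $\varepsilon>0$ we have $H_\varepsilon\le9R/\varepsilon^2$. One step size therefore gives (a)–(c) in all Environments and orders, with no assumption on the gaps.

## V. Sharpness and the Order of the Leaves

### A. A Converse

Let $k(a,j)$ be the depth of the lowest common ancestor of $a$ and $j$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. The next proof uses a change of measure in the manner of Lai and Robbins [19].

**Theorem 5.** Let all $d_a$ lie in $(0,1)$, and let $j$ be suboptimal. Let $A_j$ be the event that $\pi_j(t)=1$ for all large $t$ and no other action ever has probability above $3/4$. Then
$$\limsup_{N\to\infty}\ -\frac1N\ln\Pr(A_j)\le\frac6{d_{\min}}\sum_{a:\,d_a>d_j}w_{k(a,j)}\,\mathrm{kl}(d_j,d_a).$$

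*Proof:* Fix $0<\zeta<\min\{1/4,d_{\min}\}$, and let $J=\{a\ne j:d_a\ge d_j\}$. Define $d'$ by lowering the reward probabilities in $J$ to $d_j-\zeta$, and write $\Pr'$ for the resulting law. Then $j$ is the unique optimum of $d'$, and $d'_{\min}\ge d_{\min}-\zeta>0$.

*Step 1: the typical run under $d'$.* Put $z=\lceil\zeta N\rceil$, and take $N$ so large that $z\le2\zeta N$. By Lemma 1, every action has exposure at least $\zeta(1-\zeta)N/R$ after $z$ pursuits. By Theorem 2, with $\Pr'$-probability tending to one, all later pursuits are of $j$.

On this event, every edge off the path to $j$ stays at most $1/2+\zeta$, so $A_j$ holds. Moreover, for $a\in J$ and $k=k(a,j)$, the probability of $a$ after $z+n$ pursuits is at most $f_a(n/N)$, where
$$f_a(u)=R^{-1}(1+2\zeta+u)^k\,(1+2\zeta-u)_+\,(1+2\zeta)^{K-k-1}.$$
In particular, $a$ is never selected after $\lceil3N\rceil$ pursuits.

*Step 2: counting selections.* Divide time into epochs, each ending with a Reward. The number of selections of $a$ in an epoch has conditional mean at most $\pi_a/d'_{\min}$. Its conditional second moment is at most $2/(d'_{\min})^2$, because the epoch length is geometric. The centered sum over the first $\lceil3N\rceil$ epochs thus has variance $O(N)$. Put
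$$c_a=\frac{3\zeta+\int_0^\infty f_a(u)\,du}{d'_{\min}},\qquad \nu_a=\lceil c_aN\rceil .$$
Chebyshev's inequality and the convergence of Riemann sums show that
$$A=A_j\cap\{V_a(\infty)\le\nu_a\text{ for all }a\in J\}$$
satisfies $\Pr'(A)\to1$.

*Step 3: change of measure.* Generate each action's successive responses in advance. For $a\in J$, the event $A$ depends only on the first $\nu_a$ responses of $a$. Let $\Lambda$ be the log-likelihood ratio of $d'$ to $d$ on these responses. Then $\Pr(A)=\mathbb E'[1_Ae^{-\Lambda}]$.

By the law of large numbers, $\Lambda/N$ converges in $\Pr'$-probability to $\sum_{a\in J}c_a\,\mathrm{kl}(d_j-\zeta,d_a)$. This sum therefore bounds the limit superior in the theorem.

Now let $\zeta\to0$. The terms with $d_a=d_j$ vanish, and
$$\int_0^\infty f_a\ \to\ \frac1R\int_0^1(1+u)^k(1-u)\,du=\frac{2^{k+2}-k-3}{R(k+1)(k+2)}\le6w_k .$$
The last inequality follows by substitution for $k\le5$, and from $4(k+3)^2\le6(k+1)(k+2)$ for $k\ge6$. ∎

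From now on the optimum is unique. The *error probability* is the probability that $\pi_{a^*}(t)$ does not tend to one. For the halting machine (2), it is the probability of not outputting $a^*$, and the same bounds apply. Let $I_-$ and $I_+$ be the lower and upper limits of $-N^{-1}\ln(\text{error probability})$ as $N\to\infty$.

Theorem 4 always gives $I_-\ge1/(32H)$. Suppose that all $d_a\in[1/4,3/4]$, and let $j$ be a second-best action. Theorem 5 and the inequality $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
$$\frac1{32H}\le I_-\le I_+\le128\,w_{k(j)}g_j^2. \tag{6}$$
So the exponent is of order $1/H$ in each such Environment in which a second-best action attains the maximum in (3).

**Corollary 1.** Fix $\gamma_0,\dots,\gamma_{K-1}\in(0,1/2]$, and put $H(\gamma)=\max_k1/(w_k\gamma_k^2)$. Consider all Environments with reward probabilities in $[1/4,3/4]$ in which every action of $B_k$ has gap at least $\gamma_k$. Let $N(\delta)$ be the infimum of the values beyond which every $N$ gives error probability at most $\delta$ throughout this class. Then, as $\delta\to0$,
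$$\Big(\frac1{128}-o(1)\Big)H(\gamma)\ln\frac1\delta\ \le\ N(\delta)\ \le\ 32H(\gamma)\ln\frac{4R}\delta .$$

*Proof:* The upper bound follows from Theorem 4. For the lower bound, choose $k$ attaining $H(\gamma)$. Give $a^*$ the reward probability $3/4$, give one action of $B_k$ the value $3/4-\gamma_k$, and give all others $1/4$. This Environment belongs to the class, and (6) gives $I_+\le128/H(\gamma)$. ∎

### B. Comparison of Fixed Orders

**Corollary 2.** Suppose that the optimum is unique, and put $g=g_{(2)}$.

(a) *Arbitrary and random orders.* Every order has $H\le9R/g^2$. If all $d_a\in[1/4,3/4]$ and $1\le k\le K$, a uniformly random order has $I_+\le2^{k+3}g^2/R$ with probability at least $1-2^{-k}$.

(b) *Sorted order.* If the leaves are sorted by reward probability, then $H\le2(K+2)^2H_2$.

(c) *Unimodal Environments.* Suppose that $d_1,\dots,d_R$ is first nondecreasing and then nonincreasing, and is placed on the leaves with a uniformly random cyclic shift. For $\theta\in(0,1)$, with probability at least $1-\theta$ we have $H\le4K(K+2)^2H_2/\theta$.

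(d) *One exchange.* Let the reward probabilities be $3/4,\ 3/4-g,\ 1/4,\dots,1/4$, with $g^2\le(K+2)^2/(18R)$. Then $I_\pm=\Theta(g^2/K^2)$ if the first two actions are siblings, and $I_\pm=\Theta(g^2/R)$ if they lie in opposite halves. The implied constants are universal.

*Proof:* (a) The first claim follows from $w_k\ge w_0$. A fixed second-best action lies in $S_k$ with probability at most $2^{-k}$. Otherwise (6) gives $I_+\le128w_{k-1}g^2\le2^{k+3}g^2/R$.

(b) An action of $B_k$ has rank $i>R/2^{k+1}$, so $1/w_k\le2i(K+2)^2$.

(c) Put $s=R/2^{k+1}$, and let $D_k$ be the cyclic distance from $a^*$ to the complement of $S_{k+1}$. The position of $a^*$ within $S_{k+1}$ is uniform, so $\Pr\{D_k\le y\}\le2y/s$. With probability at least $1-\theta$, therefore, $D_k>\theta s/(2K)$ for every $k<K$.

An action $j\in B_k$ is at distance at least $D_k$ from $a^*$ in the original list. By unimodality, $g_j^2\ge g_{(D_k+1)}^2\ge D_k/H_2$. Hence $1/(w_kg_j^2)\le2s(K+2)^2H_2/D_k$, which proves the claim.

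(d) The actions with gap $1/2$ contribute at most $36R$ to the maximum in (3). So $H=2(K+2)^2/g^2$ in the first order and $H=9R/g^2$ in the second. In both, the second action attains the maximum, and (6) applies. ∎

In the 32- and 64-action benchmarks of [1, Table I], the best action is number 2. The second-best actions are numbers 23 and 52, respectively, and lie in the opposite half. Both benchmarks thus have the largest value of $H$ over all orders.

### C. Learning the Order

A sorted order is not available in advance, but it can be learned. Define the *self-sorting HDPA* by adding one instruction to Step 2: rearrange the actions so that their estimates are nonincreasing from left to right, and take the leftmost one as leader. The edge probabilities stay with the tree.

This applies the ordering idea of [12] at every iteration. Sampling by estimated rank also underlies the algorithm of Abbasi-Yadkori *et al.* [20], and the phases in the proof follow the pattern of Sequential Halving [15].

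**Theorem 6.** Suppose that the optimum is unique. Let $\delta\in(0,1)$, $L=\ln(4RK/\delta)$, and
$$N\ge128(K+3)^3H_2L .$$
From any initial order, with probability at least $1-\delta$, the self-sorting HDPA has $\pi_{a^*}(t)=1$ at all times after its $\lceil N\rceil$th Reward.

*Proof:* After $n=uN\le N$ Rewards, the edges of the leftmost path have probability $(1+u)/2$, and all LA off that path are unchanged. Each of the leftmost $R/2^k$ leaves thus has probability at least $(1+u)^k(1-u)/R$. In particular, the $\lceil N\rceil$th Reward occurs almost surely.

For $0\le k<K$, let phase $k$ consist of the iterations with
$$\frac k{k+3}\le \frac{n_0(t)}N<\frac{k+1}{k+4}.$$
It contains at least $3N/(2(k+4)^2)$ iterations. During it, $((1+u)/2)^k\ge e^{-3/2}>2/9$ and $1-u>3/(k+4)$. An action that stays among the leftmost $R/2^k$ leaves throughout phase $k$ therefore gains exposure at least
$$x_k=\frac{2^kN}{R(k+4)^3}.$$

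Put $\eta_k=\sqrt{L/x_k}$. Since $x_k\le x_{k+1}\le2x_k$, we have $\eta_{k+1}\le\eta_k\le\sqrt2\,\eta_{k+1}$. The assumption on $N$ gives $64\eta_k^2\le R/(2^{k+1}H_2)$. By the definition of $H_2$,
$$\#\{a:g_a<8\eta_k\}\le R/2^{k+1}. \tag{7}$$
Also $\eta_k\le1/2$, because $H_2\ge R$. By Theorem 2, with probability at least $1-4RKe^{-3L/2}\ge1-\delta$,
$$X_a(t)\ge x_k\ \Rightarrow\ |\hat d_a(t)-d_a|<\eta_k\qquad\text{for all }a,k,t .$$

On this event we prove by induction that every action with $g_a\le3\eta_k$ has exposure at least $x_k$ at the end of phase $k$. For $k=0$, this holds for all actions.

Assume the claim up to $k$, and consider any time after phase $k$. If $g_a\le3\eta_k$, then $\hat d_a>d_{a^*}-4\eta_k$.

If $g_a\ge8\eta_k$, let $i\le k$ be the smallest index with $g_a>3\eta_i$. For $i=0$, the estimation error is below $\eta_0<g_a/3$. For $i\ge1$, it is below $\eta_{i-1}\le\sqrt2\,\eta_i<g_a/2$. In both cases $\hat d_a<d_{a^*}-4\eta_k$.

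By (7), every action with $g_a\le3\eta_k$ thus stays among the leftmost $R/2^{k+1}$ leaves after phase $k$. For $k<K-1$, this proves the claim for $k+1$. For $k=K-1$, it shows that $a^*$ remains leftmost forever. That leaf has probability one after $\lceil N\rceil$ Rewards. ∎

Suppose that the reward probabilities lie in $[1/4,3/4]$. The supermartingale used for (5) shows that $\lceil N\rceil$ Rewards occur within $\lceil8N\rceil$ iterations, except with probability $e^{-N/4}\le\delta$. With the smallest admissible $N$, the self-sorting HDPA thus uses $O(K^3H_2\ln(R/\delta))$ iterations. By (1), as $\delta\to0$, this is within a factor $O(\log^3R)$ of the budget required by any fixed-budget algorithm that must handle every order.

## VI. Conclusion

We have strengthened the ε-optimality theorem of the HDPA to a finite-time bound governed by the gaps and by their positions in the tree. For reward probabilities in $[1/4,3/4]$, its exponent is minimax-sharp up to a universal constant for every profile of gaps. In that range, a random order typically has an exponent of order $g^2/R$, while a favorable order can be better by a factor of order $R/\log^2R$.

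We have not optimized the constants, and the converse is asymptotic in the step size. We have not determined the exponent of every individual Environment, nor whether the factor $K+2$ in Theorem 4(d) is necessary.
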